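# Stacks and Streams as Agent Memory: What Does Recomputation Cost?

Claude

*Autonomous unpublished manuscript*

In the Language Model Agent Machine (LAM) of Zhao et al. [1], the bit-reversal DAG is evaluated with $\Theta(n^2/(C+S)+n)$ model calls and linear traffic, given context capacity $C$ and a random-access memory of capacity $S$. We determine how far this law extends to the other interfaces of that model. For every fixed collection of stacks and streams we give matching upper and lower bounds on the tradeoff among calls, memory operations, context and storage. Four regimes occur. At constant context and ample storage, the least total number of calls and memory operations is as follows. **One stack:** $\Theta(n^2)$, as with no memory. **One stream:** $\Theta(n^{6/5})$. **Two stacks:** $\Theta(n^{7/6})$. **Every larger collection:** $(1+o(1))\,n\log^* n$. In the last regime the frontier is a staircase: for fixed $m\ge1$, a budget of $(m+1)n$ calls requires $\Theta(n\log^{(m)}n)$ memory operations, and this order does not improve until the budget approaches $(m+2)n$. All lower bounds allow arbitrary copying and recomputation.

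## 1. Introduction

A harness that needs an earlier result can fetch it or compute it again. Zhao et al. [1] analyse the two costs separately. Their access bounds concern pointer chasing and FIFO retrieval, where stored data cannot be recomputed. Their recomputation law, and the converse direction of their pebbling correspondence, use random access. For FIFO retrieval they observe that a second stack closes the gap to random access [1, Remark 6].

We ask whether any fixed number of stacks or streams closes the gap for recomputation. Bounds for moving data do not settle this, because a harness can move a few values and regenerate the others where they are needed. Bounds for pebbling do not settle it either, because they ignore where values are stored.

The answer is no, and the gap can be determined for every such memory. Write $N$ for the number of calls, $Q$ for the number of memory operations, and $\rho=n/C$.

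- **One stack saves at most a constant factor (Section 4).** It needs $\Omega(n\rho)$ calls even with unlimited capacity and traffic.
- **Two stacks are polynomially better than one stream (Section 5).** The least values of $N+Q$ are $\Theta(n\rho^{1/6})$ and $\Theta(n\rho^{1/5})$, respectively.
- **Larger memories fall short of random access by a factor $\log^*\rho$ (Section 6).** With three stacks, each additional pass over the first chain replaces the traffic per output by its logarithm. No fixed number of stacks and streams does better.

**Table 1. The recomputation law by interface.** Under a budget $Q\le qn$, with $q$ at least a constant, the least number of calls is $\Theta(n+n^2/(C+S)+n\psi)$.

| Memory | Interface term $\psi$ | Least $N+Q$ for $S\ge2n$ |
|---|---|---|
| One stack | $\rho$ | $\Theta(n\rho)$ |
| One stream | $\rho^{1/3}/q^{2/3}$ | $\Theta(n\rho^{1/5})$ |
| Two stacks | $\rho^{1/3}/q$ | $\Theta(n\rho^{1/6})$ |
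| Any larger fixed collection | $(\log^*\rho-\log^*q)_+$ | $(1+o(1))\,n\log^*\rho$ |
| Random access [1] | $0$ | $\Theta(n)$ |

**What the classification adds.** Theorem 1 of [1] turns a red–blue pebbling into a random-access execution with the same call and transfer budgets. Table 1 shows that this fails for every fixed collection of stacks and streams, even if both budgets may grow by a constant factor. The table also gives the storage beyond which the $C+S$ law stops holding. For example, at linear traffic one stream or two stacks can make use of only $\Theta(C^{1/3}n^{2/3})$ blocks.

## 2. Related Work

**Pebbling and recomputation.** Lengauer and Tarjan [2] proved the time–space tradeoff for bit reversal, and [1] adapted it to the LAM. We use their key property, that consecutive outputs need evenly spaced arguments. Pippenger [3] introduced pebbling with auxiliary pushdowns. Our one-stack bound is a short argument in that setting, included to complete the classification. The main contributions are the other three regimes, which to our knowledge are new.

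**Moving data without recomputation.** Stoß [4] proved that transposing a square matrix of $n$ indivisible entries on a fixed number of tapes takes $\Omega(n\log n)$ steps. Floyd [5] proved a related bound for two-level storage. Our Lemma 7 builds on their information-counting idea, but applies to a tree of copied and recomputed values. Harvey and van der Hoeven [6] survey this literature; iterated logarithms also arise in their reductions from transposition to multiplication. Other related work treats transposition with one work tape [7], online simulation of stacks by a tape [8], and sorting with networks of stacks [9].

**Borrowed tools.** Choosing rarely crossed tape boundaries goes back to Hennie [10]. The noncrossing graph of pushes and pops is standard [11]. The potential in Appendix C counts alternations of pairs, as in the analysis of self-organizing lists [12].

## 3. LAMs with Sequential Memory

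**Computation graph.** Let $n$ be a power of two, and let $r(j)$ reverse the $\log n$ bits of $j\in\{0,\dots,n-1\}$. The DAG has edges $u_{i-1}\to u_i$, $w_{j-1}\to w_j$ and $u_{r(j)}\to w_j$. Throughout, $8\le C\le n/2$. Logarithms are binary, $\log^{(m)}$ is the $m$-fold iterate, and $\log^*x$ is the least $m\ge0$ with $\log^{(m)}x\le1$.

**Machine model.** We use the input-delivered vertex-granular evaluations of [1, Definitions 2–3], allowing several memory devices. The context has $C$ slots and initially holds only $u_0$. Memory is initially empty. A call places a vertex in a free slot, provided its predecessors are resident. Copying and evicting within the context are free. The run ends when $w_{n-1}$ is first produced.

A stack supports push and pop. A stream supports a unit head move, and reading or writing the scanned cell. Each of these operations adds one to $Q$, which is the count $Q_{\rm mem}$ of [1]. At most $S$ stack positions and stream cells are in use at once.

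**Definition 1** (Rank and frontier). The *rank* of a memory is its number of stacks plus twice its number of streams. $N^\star(S,q)$ is the least number of calls of an evaluation with storage $S$ and $Q\le qn$.

Implicit constants may depend on the rank. All our schedules are independent of block contents. We import two facts from [1, Theorem 3]:

- Every evaluation has $N\ge\frac1{32}\big(n^2/(C+S)+n\big)$. This covers our memories, since random access simulates them in the same storage.
- There is a *memoryless* evaluation, with $S=Q=0$ and $N\le4(n^2/C+n)$.

## 4. One Stack: Storage without Savings

**Theorem 1** (One stack; small budgets). *With one stack, $N\ge n\rho/160$ for all $S$ and $Q$. With any memory, including random access, $Q\le n/2$ implies $N\ge n\rho/32$. The memoryless evaluation attains both bounds up to a constant factor.*

*Proof idea.* A one-stack run splits into pieces in which every push has its matching pop. Few blocks enter an average piece, so it must recompute a constant fraction of the first chain (Appendix B).

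## 5. Rank Two: One Stream versus Two Stacks

**Theorem 2** (Rank-two frontiers). *Let $\theta=0$ for one stream and $\theta=1$ for two stacks. There is a constant $q_0$ such that, for all $q\ge q_0$ and $S\ge0$,*

$$N^\star(S,q)=\Theta\left(n+\frac{n^2}{C+S}+n\Big(\frac{\rho}{q^{2+\theta}}\Big)^{1/3}\right).$$

*For $S\ge2n$, the least value of $N+Q$ is $\Theta(n\rho^{1/(5+\theta)})$.*

Thus the traffic at which the call count becomes linear is of order $n\rho^{1/2}$ for a stream and $n\rho^{1/3}$ for two stacks.

*Proof idea.* The schedule copies a short list of seed values, advances each copy by a different amount, and expands each seed into several checkpoints. Two stacks can insert the checkpoints at the end. A stream must leave room for them beforehand and cross that room while copying.

For the lower bound, colour the first chain by intervals. A run with few calls must at some instant hold many memory segments with many colours each. On a stream we count how colours enter segments. On two stacks we count how often pairs of colours alternate (Appendix C).

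## 6. Higher Rank: Passes versus Logarithms

**Theorem 3** (Call–traffic staircase). *Fix a memory of rank $k\ge3$. Let $m\ge1$ be an integer with $\log^{(m)}\rho\ge1$.*

1. *For every power of two $B\le n$ there is an evaluation with $S=2B$, $N\le mn+n^2/B$ and $Q\le c'n\log^{(m)}\rho$, where $c'$ is an absolute constant.*
2. *For every $\varepsilon>0$ there is $c=c(k,\varepsilon)>0$, independent of $m$, such that every evaluation with $N+Q\le c\,n\log^{(m)}\rho$ has $N\ge(m+2-\varepsilon)n$.*

Take $B=n$, fix $m$ and $\varepsilon$, and let $\rho$ grow. The least traffic is then $\Theta(n\log^{(m)}\rho)$ for every call budget in $[(m+1)n,(m+2-\varepsilon)n)$. The steps of the frontier therefore sit at integer multiples of $n$.

**Corollary 4** (Iterated-logarithm law). *For every fixed memory of rank at least three, $q\ge2c'$ and $S\ge0$,*

$$N^\star(S,q)=\Theta\left(n+\frac{n^2}{C+S}+n(\log^*\rho-\log^*q)_+\right).$$

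*For $S\ge2n$, the least value of $N+Q$ is $(1+o(1))\,n\log^*\rho$ as $\rho\to\infty$.*

*Proof idea.* Each pass refines a sorted list of checkpoints and sorts only the newly introduced index bits. For the lower bound, give each block a weight equal to the number of outputs that descend from it. Along a typical line of descent, a drop from weight above $G$ to weight at most $g$ costs $\Omega((\log G)/g)$ per output. Cheap runs must therefore visit many disjoint weight ranges, and each range accounts for almost $n$ calls (Appendix D).

## 7. Conclusion

A single DAG gives five different costs for one stack, one stream, two stacks, larger sequential memories and random access. The tradeoffs are tight up to constant factors, except that we do not locate the transition between $q=1/2$ and the constant thresholds of Theorem 2 and Corollary 4. Like the recomputation law of [1], the results concern vertex-granular evaluation. They say nothing about calls that encode several values into one block or collapse several vertices.

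## A. Windows and lineage

**Windows.** *Output $j$* is the first call producing $w_j$. Outputs occur in increasing order. For a power of two $\ell\le n$, an *$\ell$-window* is a set $\{h\ell,\dots,(h+1)\ell-1\}$ of outputs. Its *period* runs from just after output $h\ell-1$, or from the start, through its last output. Bit reversal satisfies

$$r(h\ell+j)=r(h\ell)+r(j),\qquad r(h\ell)<n/\ell\qquad(0\le j<\ell),\tag{1}$$

where $r(j)$ ranges over the multiples of $n/\ell$. So an $\ell$-window needs exactly the $u_i$ in one residue class modulo $n/\ell$.

**Lineage tree.** Every call, copy or transfer that puts a block $u_i$ somewhere creates a node of *index* $i$. Its parent is the node from which it was made, and the root is the delivered $u_0$. Output $j$ creates a leaf $j$, of index $r(j)$, below its $u$-argument. Delete all nodes with no such leaf below them.

Going down the tree, the index rises by one at each *call node* and is otherwise constant. There are at most $N-n$ call nodes. Every node counts as its own ancestor. Before output $j$, the *carrier* of $j$ is its lowest ancestor created so far. The carrier is still present in the machine, since it has a later child.

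**Lemma 5.**

1. *A connected subtree with $x$ leaves from one $\ell$-window has at least $(x-1)n/\ell$ call nodes below its top.*
2. *Cut a run into $s$ time intervals. For each stack, fewer than $2s$ pairs $a<b$ have a block pushed in interval $a$ and popped in interval $b$.*

*Proof.* (1) The largest of the leaf indices exceeds the smallest, and hence the index of the top, by at least $(x-1)n/\ell$.

(2) No two such pairs satisfy $a<a'<b<b'$. They therefore form an outerplanar graph on $s$ vertices. □

## B. Proof of Theorem 1

*One stack.* Replace each push that is never popped by an eviction. Let $\ell$ be the power of two in $[20C,40C)$. If $\ell>n$, the claim follows from $N\ge n$. Otherwise consider the $s=n/\ell$ periods of the $\ell$-windows.

A stacked block has *type* $(a,b)$ if it is pushed in period $a$ and popped in period $b>a$. Other stacked blocks are untyped. By Lemma 5(2) there are fewer than $2s$ types. A block lying between two blocks of one type also has that type, so each type is contiguous on the stack.

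Label a push or pop of a typed block by its type. Label every other operation by the topmost type on the stack, or by $\varnothing$ if there is none. The label changes only before the first push or after the last pop of a type. The run thus has at most $5s$ maximal intervals of constant label and period.

Group operations into *pieces* by label and period, merging periods $a$ and $b$ for label $(a,b)$. Every push lies in the same piece as its pop. For an untyped block this holds because the stack beneath it is unchanged. Each piece meets at most two periods.

At the start of each interval, cut the lineage tree at every resident block, making that block a fresh root for its later children. This gives at most $5sC$ trees, each created within one piece. A tree with $x$ leaves has at least $x/2$ from one window. By Lemma 5(1),

$$N\ge\Big(\frac n2-5sC\Big)\frac n\ell\ge\frac{n^2}{4\ell}>\frac{n\rho}{160}.$$

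*Small budgets.* Take the power of two $\ell\in[4C,8C)$; again we may assume $\ell\le n$. Cut the tree at the resident blocks when a period starts, and at every pop or read. At most $Cn/\ell+Q\le3n/4$ trees result, and each has leaves from only one window. Hence $N\ge(n/4)(n/\ell)>n\rho/32$. □

## C. Proof of Theorem 2

### C.1. Upper bound

For a power of two $f$, let $R_f$ be the list $(u_{r(0)},\dots,u_{r(f-1)})$. Fix powers of two $f,M,p$, and put $F=Mf$ and $B=pF\le n$.

Two stacks hold a list split at a movable point, where entries can be inserted. Passing an entry costs two operations. On a stream we place entries $p$ cells apart, so passing one costs $O(p)$.

1. Run the first chain and list the $f$ blocks $u_i$ with $i$ divisible by $n/f$.
2. Append $M$ copies of $R_f$, each made from the $f$ entries before it. One round trip passes $O(f)$ entries, collects the next $C-3$ required blocks, and appends them. In total $O(M(f+f^2/C))$ entries are passed. Ignore the initial $f$ entries from now on.
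3. For $0\le h<M$, advance every entry of copy $h$ by $r(hf)<n/f$ calls. By (1), the list is now $R_F$.
4. Expand each entry $u_i$ to the group $u_i,u_{i+n/B},\dots,u_{i+(p-1)n/B}$. Two stacks insert the new blocks, and the stream uses its empty cells.
5. For $h=0,\dots,n/F-1$, sweep the list. By (1), group $j$ contains a block fewer than $n/B$ steps before $u_{r(hF+j)}$. Advance a copy of that block and produce $w_{hF+j}$.

The storage is at most $2B$. Step 5 makes $n/F$ sweeps of cost $O(B)$. Therefore

$$N\le(M+2)n+\frac{n^2}{B},\qquad Q=O\Big(pn+\frac{p^{1-\theta}Mf^2}{C}\Big).$$

If $S<2$, use the memoryless evaluation. Otherwise take the largest powers of two with

$$p_0\le q/q_0,\qquad B\le\min\{n,\ S/2,\ (Cn^2p_0^{2+\theta})^{1/3}\}.$$

If $B^2\ge p_0n$, set $p=p_0$, $M=n/B$ and $f=B^2/(p_0n)$. Then $p^{1-\theta}Mf^2/C=B^3/(Cnp_0^{1+\theta})\le p_0n$. Otherwise set $f=1$, $p=\min\{p_0,B\}$ and $M=B/p\le n/B$.

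In both cases $Q=O(p_0n)$, which is at most $qn$ when $q_0$ is large enough. Also $N\le2n+2n^2/B$, which has the claimed order.

### C.2. Lower bound

Fix a run with $Q\le qn$, where we may round $q$ up to a positive integer.

**Lemma 6** (Colour inequality). *Let $\ell$ and $B$ be powers of two with $\ell\ge2C$ and $\lambda:=1600q\ell\le B\le n^2/(32N)$. Then, with $c_1=10^7$,*

$$\frac Bq\le c_1\Big(\frac{Cq^\theta n}{\ell}+\frac{N\ell}{n}\Big).$$

*Proof. Colours.* Choose a residue $o$ modulo $n/\ell$ such that at most $N\ell/n$ calls produce a block $u_i$ with $i\equiv o$. Give $u_i$ the colour $\lfloor(i-o)\ell/n\rfloor\bmod\ell$. Only those calls change colour. The arguments of an $\ell$-window have distinct colours.

*Positions.* On a stream, the position of a block is its cell, or the head's cell if it is resident. A carrier's position changes only through head moves made while it is resident. Call these moves its *displacements*.

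For two stacks, maintain a list of all $u$-blocks present: the first stack from bottom to top, then the context, then the second stack from top to bottom. Copies and call results are inserted next to their parents. An eviction deletes an entry, and a pop changes nothing. A push is preceded by fewer than $C$ adjacent swaps that bring the block to the appropriate end of the context. Two distinct carriers change order only by being swapped with each other. A carrier's *displacements* are the swaps in which it takes part.

*A cheap window.* Some $B$-window $W$ has a period with at most $2NB/n$ calls and at most $2qB$ memory operations, since fewer than half the windows violate each bound. Let $t_0$ be the start of this period. Discard outputs $j\in W$ in four steps.

(a) Discard $j$ if its carrier passes through at least $n/B$ calls in the period. The last $n/B$ of these produce the indices in $(r(j)-n/B,r(j)]$. These intervals are disjoint for distinct $j\in W$, so at most $2NB^2/n^2\le B/16$ outputs are discarded. The remaining outputs have distinct carriers throughout the period, because their indices stay in those disjoint intervals.

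(b) Discard $j$ if its carrier changes colour in the period. Its interval then contains one of the $\ell$ indices congruent to $o$. This discards at most $\ell\le B/16$ outputs.

(c) Discard $j$ if the period of its $\ell$-window has more than $32q\ell$ memory operations. This discards at most $B/16$ outputs.

(d) Discard $j$ if its carrier has more than $64qC$ displacements in the period. Each memory operation causes at most $2C$ displacements in total, so this discards at most $B/16$ outputs.

At least $3B/4$ outputs survive. Each has at most $64qC\le32q\ell$ displacements.

*Segments.* We now put at least $B/2$ survivors into *segments* of size at most $2\lambda$, so that each $\ell$-window meets at most two segments.

On a stream, partition the cells into intervals of length $\lambda$. Choose the offset so that at most $Q/\lambda$ moves of the whole run cross a boundary. A segment consists of the survivors whose carriers lie in one interval at $t_0$, so it has at most $\lambda+C$ members. By (c) and (d), the positions at $t_0$ of the survivors of one $\ell$-window differ by at most $96q\ell<\lambda$. They therefore meet at most two segments.

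For two stacks, order the survivors by their carriers at $t_0$. Cut this order into segments of $\lambda$ members, the last possibly shorter. From each segment remove the $\lambda/8=200q\ell$ latest outputs, or all of them if there are fewer. There are at most $2B/\lambda$ segments, so at most $B/4$ outputs are removed.

Suppose one $\ell$-window still has members $j_1,j_2,j_3$ in three different segments, listed in that order. Consider the start of its period. By (c), the carriers of $j_1$ and $j_3$ are resident or within $32q\ell$ positions of a stack top. So at most $64q\ell+C$ entries lie between them. However, the $200q\ell$ outputs removed from the segment of $j_2$ are still pending. Their carriers lay between those of $j_1$ and $j_3$ at $t_0$, and by (d) at least $136q\ell$ of them still do. This is a contradiction.

*Rich segments.* Call a segment *rich* if its carriers have at least $\ell/8$ colours at $t_0$. At most $2B/\ell$ intersections of a segment with an $\ell$-window are nonempty. Those of size below $\ell/8$ contain at most $B/4$ outputs in total. Every larger one makes its segment rich. Thus rich segments contain at least $B/4$ outputs, and there are at least $B/(8\lambda)$ of them.

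*Counting on a stream.* Count the pairs (cell interval, colour) such that a block of that colour has ever had its position in that interval. Initially there is one. A colour-changing call adds at most one, and a boundary crossing adds at most $C$. No other operation adds any. Hence

$$\frac{B}{8\lambda}\cdot\frac\ell8\le1+\frac{N\ell}n+\frac{CQ}{\lambda}.$$

Since $N\ge n$, this gives the lemma for $\theta=0$.

*Counting on two stacks.* For each pair of colours, restrict the list to those two colours and count the adjacent entries that differ in colour. Let $\Phi$ be the sum over all pairs. Initially $\Phi=0$.

A deletion does not increase $\Phi$, and neither does an insertion beside a block of the same colour. An adjacent swap affects one pair of colours and adds at most $2$. A colour-changing call affects fewer than $\ell$ pairs and adds at most $2\ell$. So at all times $\Phi\le2CQ+2N\ell^2/n$.

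At $t_0$ the rich segments occupy disjoint intervals of the list. Each contributes at least $\binom{\ell/8}{2}\ge\ell^2/256$, as $\ell\ge16$. Hence

$$\frac B{8\lambda}\cdot\frac{\ell^2}{256}\le2Cqn+\frac{2N\ell^2}{n},$$

which gives the lemma for $\theta=1$. □

*Completion of Theorem 2.* Take the largest $B,\ell\in\{2^i:i\in\mathbb Z\}$ with

$$B\le\frac{n^2}{32N},\qquad \ell\le\frac{Bn}{2c_1qN}.$$

Then $\ell=\Theta(n^3/(qN^2))$. If $\ell<2C$, then $N=\Omega(n\sqrt{\rho/q})$. Together with $N\ge n$, this gives $N=\Omega(n(\rho/q)^{1/3})$, which suffices.

Otherwise Lemma 6 applies, because $B\ge2c_1q\ell$. The term $c_1N\ell/n$ is at most $B/(2q)$, so $B\ell\le2c_1Cq^{1+\theta}n$. Since $B\ell=\Theta(n^5/(qN^3))$, we obtain

$$N^3=\Omega\big(n^4/(Cq^{2+\theta})\big).$$

The other two terms of the lower bound are imported from [1].

Finally, $q+(\rho/q^{2+\theta})^{1/3}\ge\rho^{1/(5+\theta)}$ for every $q\ge1$. Choosing $q=q_0\rho^{1/(5+\theta)}$ attains this order, which proves the claim about $N+Q$. □

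## D. Proofs of Theorem 3 and Corollary 4

### D.1. Upper bound

A memory of rank at least three can read a list in order, once or twice, while emitting a new list that then replaces it. The cost is linear in the two lengths.

- With three stacks, one holds the list, one holds the part already read, and one collects the new list. Moving the new list back to the emptied first stack restores its order.
- Otherwise there is a stream to hold the list and another device to serve as a stack. The new list is collected on that device and written back from right to left.

In particular, a stable partition by a prescribed bit has linear cost.

Put $L_i=\log^{(i)}\rho$ and $d_m=n/B$. For $1\le i<m$, let $d_i$ be the least power of two that is at least $\max\{n/B,L_i^2\}$. Then $n\ge d_1\ge\dots\ge d_m$. Pass $i$ builds the list $R_{F_i}$, where $F_i=n/d_i$, using fewer than $n$ calls.

*Pass 1.* Run the chain and keep every $d_1$-th block. These are the blocks $u_{r(j)}$ with $j<F_1$. Let $f$ be the largest power of two at most $\min\{F_1,C/2\}$. Radix-sort the list by $\lfloor j/f\rfloor$, and then order each group of $f$ entries inside the context. Since $F_1/f\le4\rho$, the cost is $O(F_1L_1)$.

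*Pass $i\ge2$.* Replace each entry $u_t$ by $u_t,u_{t+d_i},\dots,u_{t+d_{i-1}-d_i}$. By (1), the result consists of the $u_{r(j)}$ with $j<F_i$, already sorted by $j\bmod F_{i-1}$. Finish the radix sort on the remaining bits, from low to high. Their number is $\log(d_{i-1}/d_i)\le1+2L_i$, so the cost is $O(F_iL_i)$.

Finish with Step 5 of Appendix C.1, taking $p=1$. It uses at most $n^2/B$ calls and $O(n)$ memory operations. The storage is at most $2B$, and

$$Q=O\Big(nL_m+n\sum_{i<m}1/L_i\Big)=O(nL_m),$$

because $L_m\ge1$ and $L_{i-1}=2^{L_i}\ge1.5L_i$. This proves Theorem 3(1). □

### D.2. Weights in the lineage tree

The *weight* of a node is the number of leaves below it. The root has weight $n$, and a leaf has weight $1$.

**Lemma 7** (Weights cannot drop quickly). *Consider a run with $k$ stacks, context $C$ and $N+Q\le zn$. Let $1\le g<G$ and $16\le G\le n/C$. At most $c_k\,gzn/\log G$ leaves have no ancestor of weight in $(g,G]$, where $c_k$ depends only on $k$.*

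*Proof.* Let $X$ be the set of these leaves, and let $K$ be the power of two in $(\sqrt G/2,\sqrt G]$. Cut the run after the period of each $(n/K)$-window, and after every $\lceil zn/K\rceil$-th memory operation. This gives at most $2K$ *slabs*. Each has at most $2zn/K$ memory operations and at most $n/K$ outputs. By (1), the leaves created in one slab have indices congruent modulo $K$.

Call a node *heavy* if its weight exceeds $G$. For $j\in X$, let $v_j$ be its highest ancestor of weight at most $g$. The parent of $v_j$ is heavy. That parent is resident when $v_j$ is created, since a stacked node has only one child, of the same weight. Let $a_j$ be the slab in which $v_j$ is created, and $b_j$ the slab of output $j$.

*The slab graph.* Draw an edge $a\to b$ if $b=a+1$, or if a block pushed in slab $a$ is popped in slab $b>a$. By Lemma 5(2) there are at most $6kK$ edges. Consider a random walk that, at slab $b$, chooses uniformly among stopping and the $\deg b$ outgoing edges. Let $P_a(b)$ be the probability that the walk started at $a$ stops at $b$.

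*Leaves with $P_{a_j}(b_j)<K^{-1/2}$.* The carrier of $j$ defines a path $\gamma_j$ from $a_j$ to $b_j$. At the end of a slab $b\ne b_j$ on this path, the carrier is either resident or was pushed during $b$. In the first case the path continues to $b+1$. In the second it continues to the slab of the matching pop.

There are at most $C+2zn/K\le3zn/K$ possible carriers at the end of $b$, and each has weight at most $g$. At most $n/K$ paths end at $b$. So at most $4gzn/K$ paths visit any slab, and

$$\sum_{j\in X}\log\frac1{P_{a_j}(b_j)}\le\sum_{j\in X}\sum_{b\in\gamma_j}\log(1+\deg b)\le\frac{4gzn}{K}\sum_b\deg b\le24kgzn.$$

Thus at most $48kgzn/\log K$ leaves have $P_{a_j}(b_j)<K^{-1/2}$.

*Leaves far from their heavy ancestor.* Each node on the tree path from $v_j$ to $j$ has weight at most $g$. Hence at most $gN/K$ leaves have $K$ or more call nodes on that path.

*The remaining leaves.* The heavy nodes form a subtree with fewer than $n/G$ lowest nodes. They therefore split into fewer than $n/G$ disjoint downward paths.

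Fix a slab $a$, with $N_a$ calls. A heavy node resident during $a$ is either one of the at most $C\le n/G$ blocks resident at its start, or is created during $a$. The latter nodes form one subpath of each downward path. So the indices of all these heavy nodes lie in at most $2n/G$ intervals, of total size at most $N_a+2n/G$.

Extend each interval to the right by $K-1$. The intervals now contain the index of every remaining leaf with $a_j=a$. A residue class modulo $K$ meets them in at most $N_a/K+4n/G$ integers. Leaves have distinct indices, so this bounds the number of remaining leaves with $(a_j,b_j)=(a,b)$, for every $b$.

At most $\sqrt K$ slabs $b$ have $P_a(b)\ge K^{-1/2}$. Summing over $a$ and using $G\ge K^2$, the remaining leaves number at most

$$\sqrt K\Big(\frac NK+\frac{8Kn}G\Big)\le\frac{9zn}{\sqrt K}.$$

Adding the three counts proves the lemma, since $\log K\ge\frac14\log G$. □

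**Lemma 8** (Each weight range costs a pass). *Let $0\le G'<g<G$ with $g\ge1$. If $y$ leaves have an ancestor of weight in $(g,G]$, then at least $y-(G'N+2n)/\sqrt g$ call nodes have weight in $(G',G]$.*

*Proof.* Put $D=\lceil\sqrt g\rceil$. At most $G'N/D$ leaves have $D$ or more ancestors that are call nodes of weight at most $G'$. Discard these leaves.

Consider the highest nodes $v$ with weight in $(g,G]$. Their subtrees are disjoint and contain all $y$ leaves, and there are at most $n/g$ of them. Let $i_v$ be the index of $v$, and let $e_v$ count the call nodes of weight greater than $G'$ strictly below $v$.

Every undiscarded leaf below $v$ has its index in $[i_v,\,i_v+e_v+D-1]$. There are thus at most $e_v+D$ such leaves. Summing gives

$$y-G'N/D\le\sum_ve_v+Dn/g,$$

and $\sqrt g\le D\le2\sqrt g$ completes the proof. □

### D.3. Lower bound

Replace each stream by two stacks and one extra context slot for the scanned cell, using dummy blocks for blank cells. A head move becomes a push and a pop, while reads and writes become copies. The resulting run has $k$ stacks, context at most $kC$, the same calls, and at most $2Q$ memory operations. We use its lineage tree and put $z=2(N+Q)/n$.

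Let $A\ge k$ be a constant to be chosen, and set $c=1/(32A^2)$. Define

$$G_0=0,\qquad g_1=A,\qquad G_1=2^{A^2z}.$$

For $2\le i\le m$ put $g_i=G_{i-1}^6$ and $G_i=2^{G_{i-1}^8}$. Finally put $g_{m+1}=G_m^6$ and $G_{m+1}=n$.

We first check that these thresholds fit. Let $y_i=16\log G_i$ for $1\le i\le m$. The hypothesis gives $y_1=16A^2z\le\log^{(m)}\rho$. For $i\ge2$ we have $y_i=16\cdot2^{y_{i-1}/2}\le2^{y_{i-1}}$. By induction $y_m\le\log\rho$, that is, $G_m^{16}\le\rho$. Since $G_m\ge k$, it follows that $G_m\le n/(kC)$ and $g_{m+1}<n$.

Lemma 7 therefore applies to $(g_i,G_i]$ for every $i\le m$. For $i=m+1$, every leaf has an ancestor in that range, namely the root. Apply Lemma 8 with $G'=G_{i-1}$. At least $(1-\delta_i)n$ call nodes have weight in $(G_{i-1},G_i]$, where

$$\delta_1=\frac{c_k}{A}+\frac2{\sqrt A},\qquad \delta_i=\frac{c_kz}{G_{i-1}^2}+\frac{G_{i-1}z+2}{G_{i-1}^3}\le\frac{c_k+3}{G_{i-1}}\quad(i\ge2).$$

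The last inequality uses $z\le G_1$. Since $\sum_{i=1}^m1/G_i\le2/A$, a large enough $A=A(k,\varepsilon)$ gives $\sum_i\delta_i\le\varepsilon$, whatever $m$ is.

The $m+1$ weight ranges are disjoint, so there are at least $(m+1-\varepsilon)n$ call nodes. Adding the $n$ outputs proves Theorem 3(2). □

### D.4. Proof of Corollary 4

*Upper bounds.* If $S<2$, use the memoryless evaluation. Otherwise let $B$ be the largest power of two at most $\min\{n,S/2\}$. Let $m\ge1$ be least with $\log^{(m)}\rho\le q/c'$. Because $\rho\ge2$ and $q/c'\ge2$, we have $\log^{(m)}\rho\ge1$. Minimality gives

$$m\le(\log^*\rho-\log^*q)_++O(1).$$

Theorem 3(1) now gives the bound on $N^\star$. With $q=2c'$ and $B=n$, it gives $N+Q\le n\log^*\rho+O(n)$.

*Lower bounds.* Take a run with $Q\le qn$, and put $\nu=N/n$ and $m=\lceil\nu\rceil$. The conclusion of Theorem 3(2) with $\varepsilon=1$ is false for this $m$. So either $\log^*\rho\le m$, or $\log^{(m)}\rho<(\nu+q)/c$. In both cases

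$$\log^*\rho\le\nu+\log^*\max\{\nu,q\}+O(1).$$

Hence $2\nu\ge\log^*\rho-\log^*q-O(1)$. Together with the bound imported from [1], this gives the stated order of $N^\star$.

Taking $q=(N+Q)/n$ instead gives $q+\log^*q\ge\log^*\rho-O(1)$. Therefore $N+Q\ge(1-o(1))\,n\log^*\rho$. □
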